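# Beyond Intermediate Preferences: Second Opinions and the Normal Boundary in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does social learning require restrictions on preferences? Kartik, Lee, Liu, and Rappoport (2024) obtain learning for intermediate preferences and thin-tailed additive noise. This paper determines how far their result extends when each agent privately sees $k$ independent draws. Throughout, the noise has a positive density, the network has expanding observations, and learning is required at every prior. With one draw and state space $\mathbb R^d$, no noise distribution yields learning for all preferences. With two draws, any noise whose tails are thinner than every normal tail does, whereas no fixed number of normal draws does. For thin-tailed log-concave noise and finite problems with unique optimal actions, the only lasting obstruction is a normal component hidden in the noise. Given $d+1$ draws, society learns if and only if every action's optimality region is convex along that component; $d$ draws need not suffice. For exponential-power noise, upper and lower bounds on the worst-case loss show that nonconvexity slows learning even when it no longer prevents it.

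**Keywords:** social learning; herds; excludability; unbounded beliefs; location-shift information; log-concavity.

## 1. Introduction

This paper studies the sequential learning model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992) with more than two states. Kartik, Lee, Liu, and Rappoport (2024, hereafter KLLR) point out that familiar signals then fail unbounded beliefs, so that learning depends on preferences. Their Proposition 2 establishes learning when preferred sets are half spaces and the signal is the state plus thin-tailed noise. How far can these two restrictions be relaxed?

Consider three states, $\{-1,0,1\}$, and two products. A niche product is better in state $0$, and a standard product is better in the other two. Each agent sees the state plus log-concave noise. No single observation can make her nearly certain of the middle state. So if that state is sufficiently unlikely at the outset, nobody ever buys the niche product.

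Now let each agent get a second opinion, and write her two independent observations as $m+z$ and $m-z$. If the noise density is proportional to $e^{-x^2}$, the log-likelihood of state $\omega$ is, up to a constant,
$$-2z^2-2(m-\omega)^2 .$$
The disagreement $z$ is irrelevant, and society can still be stuck. If the density is instead proportional to $e^{-x^4}$, the log-likelihood is
$$-2z^4-12z^2(m-\omega)^2-2(m-\omega)^4 .$$
Two observations that disagree sharply are now overwhelming evidence for their midpoint. Beliefs are unbounded, and society learns whatever its preferences.

Nothing similar can happen with two states, where $k$ draws have unbounded beliefs if and only if one draw does. The results below show that with more states the phenomenon is general, and that the normal distribution marks its boundary.

**Tail bounds.** Theorem 1 identifies exactly which upper bounds on the noise's tails guarantee learning. For intermediate preferences the threshold is the exponential tail, and extra draws do not move it. For arbitrary preferences no bound suffices with one draw, while with two or more the threshold is the normal tail. The theorem needs no smoothness, symmetry, or shape restriction on the density.

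**Normal components.** Theorem 2 treats thin-tailed log-concave densities individually. Each has a largest subspace $L$ along which it contains normal noise, up to bounded factors. Consider a finite problem with unique optimal actions, and give agents at least $d-\dim L+1$ draws. There is learning if and only if the states in which each action is optimal form a convex set within each translate of $L$. Thus $d+1$ draws accomplish whatever any fixed number can, and an example shows that $d$ may not.

**The price of nonconvexity.** Theorem 3 considers such problems with noise density proportional to $\exp(-\|x\|^p)$, $p>1$. When every agent observes her immediate predecessor, agent $n$'s worst-case loss is $\exp(-\Theta((\log n)^\beta))$. With convex optimality regions, $\beta=1-1/p$. Without them, given $p>2$ and at least two draws, $\beta=1-2/p$. No network improves either exponent.

**Methodology.** The difference between two draws is independent of the state, so weighting signals by a function of that difference simply changes the noise distribution. An exponential weight tilts the two draws in opposite directions. If the tails are thinner than normal, some tilt has arbitrarily small variance. For log-concave noise, convex duality gives a directional counterpart: each added draw can resolve at least one more dimension outside $L$.

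**Related literature.** Smith and Sørensen (2000) introduced unbounded beliefs. Acemoglu, Dahleh, Lobel, and Ozdaglar (2011) extended the analysis to networks, and Arieli and Mueller-Frank (2021) to general state spaces. I rely on KLLR's reduction of learning to a property of stationary beliefs.

The closest subsequent work is Chen (2026), who shows that learning can depend on the prior. Chen also treats one-dimensional signals with monotone likelihood ratios, finitely many actions, and unique optimal actions. There, learning at every prior requires optimality regions to be intervals. For location-shift signals, that condition and pairwise distinguishability suffice. This covers the case $d=k=1$ of Theorem 2. The present paper adds higher dimensions and shows when further draws remove the restriction.

The idea that the spacing of a location sample determines its precision, and that normal samples are an exception, goes back to Fisher (1934). Exponential tilting and the duality between smoothness and strong convexity are standard tools. For two states, Hann-Caruthers, Martynov, and Tamuz (2018) and Rosenberg and Vieille (2019) study the speed of learning. The former obtain the $\sqrt{\log n}$ scale for normal signals, which reappears in the convex case of Theorem 3.

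## 2. Model

The state space is $\Omega\subseteq\mathbb R^d$ and the action space $A$ is standard Borel. Agents share a measurable utility function with $|u(a,\omega)|\le\bar u$, and an optimal action exists at every belief. Either $\Omega$ is countable and carries the discrete topology, or $\Omega$ is closed and the family $\{u(a,\cdot)\}_{a\in A}$ is pointwise equicontinuous.

**Information.** The noise $X$ has a density $g:\mathbb R^d\to(0,\infty)$. A private signal consists of $k$ *draws*, $s=(s^1,\dots,s^k)$, with density
$$f(s|\omega)=\prod_{i=1}^k g(s^i-\omega).$$
Translation is continuous in $L^1$, so the signal distribution is continuous in the state in total variation. The model is therefore a case of the one in KLLR's Appendix A.

**The game.** The state is drawn from a prior $\mu_0$. Agent $n=1,2,\dots$ sees her signal and the actions of the agents in $B_n\subseteq\{1,\dots,n-1\}$, with their identities, and then acts. Signals are independent given the state. Neighborhoods are independent of each other, of the state, and of the signals. Observations are *expanding*: $\Pr(B_n\subseteq\{1,\dots,K\})\to0$ for every $K$.

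**Adequate learning.** Let $u^*(\mu)=\int\max_a u(a,\omega)\,d\mu$, and let $u_n$ be agent $n$'s payoff. There is *adequate learning* if $\mathbb E[u_n]\to u^*(\mu_0)$ for every prior and every Bayes Nash equilibrium.

A belief is *stationary* if some optimal action remains optimal after almost every signal. It has *adequate knowledge* if some action is optimal in every state of its support.

**Fact** (KLLR, Theorem 1). *Adequate learning holds if and only if every stationary belief has adequate knowledge.*

**Preferences.** Preferences are *intermediate* if each set $\{\omega:u(b,\omega)>u(a,\omega)\}$ is empty, is all of $\Omega$, or has the form $\{\omega\in\Omega:h\cdot\omega>c\}$.

A *finite problem* has finite $\Omega$ and $A$ and a unique optimal action in each state, not the same action in all states. Its *optimality region* $\Omega_a$ is the set of states in which $a$ is optimal.

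## 3. Characterizations of Learning

### 3.1. Tail Bounds

A *tail bound* is a function $\tau:(0,\infty)\to(0,1]$. A density *obeys* $\tau$ if $\Pr(\|X\|>r)\le\tau(r)$ for all large $r$. The bound *guarantees learning* for a class of preferences if there is adequate learning for every density obeying it, every state space, and all preferences in the class.

**Theorem 1.** *Fix $d\ge1$ and a tail bound $\tau$.*

1. *For any $k\ge1$, $\tau$ guarantees learning for intermediate preferences if and only if*
$$\limsup_{r\to\infty}\frac{-\log\tau(r)}{r}=\infty .$$
2. *For any $k\ge2$, $\tau$ guarantees learning for all preferences if and only if*
$$\limsup_{r\to\infty}\frac{-\log\tau(r)}{r^2}=\infty .$$
3. *Let $k=1$, $\Omega=\mathbb R^d$, and $A=\{a,b\}$. Suppose $u(b,\cdot)-u(a,\cdot)$ is positive somewhere and is below a negative constant outside a bounded set. Then adequate learning fails for every density.*

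KLLR call $g$ *subexponential* if, for some $p>1$, $g(x)<\exp(-\|x\|^p)$ for all large $\|x\|$. Their Proposition 2 assumes this, uniform continuity of $g$, and countably many states. Part 1 replaces these assumptions with the weakest possible tail bound. It covers, for instance, $g(x)\propto\exp(-\|x\|\log(1+\|x\|))$.

Parts 2 and 3 contain the main contrast. With one draw, some prior keeps a niche product out of the market forever, however precise the draw is. With two draws and thinner-than-normal tails, no prior does so, however large the noise's scale.

The idea behind part 2 is as follows. Let $\Lambda(\theta)=\log\mathbb E e^{\theta\cdot X}$. Weighting two noise terms by $e^{\theta\cdot(X_1-X_2)}$ gives the first the covariance matrix $\nabla^2\Lambda(\theta)$. Thin tails make $\Lambda$ grow more slowly than any quadratic, so this matrix must be small for some $\theta$. Under that weighting, the first draw nearly reveals the state. The weight depends only on what the agent sees, so an action that is optimal after every signal is also optimal on weighted average. It must therefore be optimal state by state.

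*Remark 1.* Theorem 1 concerns bounds because an individual heavy-tailed density can yield learning. Take $\Omega=\{0,1\}$ and
$$g(x)\propto(1+x^2)^{-2}+(1+x^2)^{-1}\sin^2(\pi x/2).$$
Then $g(s)/g(s-1)$ tends to $\infty$ along odd integers and to $0$ along even ones, so beliefs are unbounded. The example also shows that the heavy-tail converse stated without proof at the end of KLLR's Section 4.2 needs a regularity condition.

### 3.2. Normal Components

Log-concavity permits an exact answer for each density.

**Definition 1.** The noise has a *normal component along* a subspace $M$ if there are independent random vectors $Y,W$ and a constant $C$ such that $W$ is centered normal on $M$ with covariance $\sigma^2I_M$, $\sigma>0$, and
$$C^{-1}\Pr(X\in E)\le\Pr(Y+W\in E)\le C\Pr(X\in E)\quad\text{for all Borel }E .$$

The constant is allowed because bounded factors do not affect whether likelihood ratios are bounded. Write $V=-\log g$ and
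$$\delta_w^2V(x)=V(x+w)+V(x-w)-2V(x).$$

**Lemma 1.** *If $g$ is log-concave, then $L=\{w:\sup_x\delta^2_wV(x)<\infty\}$ is a subspace. The noise has a normal component along $M$ if and only if $M\subseteq L$.*

Call $L$ the *normal subspace*. For $g\propto\exp(-\|x\|^p)$, it is $\mathbb R^d$ when $1<p\le2$ and $\{0\}$ when $p>2$. For $g\propto\exp(-\sum_i|x_i|^{p_i})$ with all $p_i>1$, it is spanned by the coordinates with $p_i\le2$.

**Definition 2.** A finite problem is *convex along* a subspace $M$ if, for all $a\in A$ and $\omega\in\Omega$,
$$\omega\in\operatorname{conv}\big(\Omega_a\cap(\omega+M)\big)\implies\omega\in\Omega_a .$$
It is *convex* if this holds for $M=\mathbb R^d$.

Every problem is convex along $\{0\}$.

**Theorem 2.** *Let $g$ be log-concave and subexponential, with normal subspace $L$, and consider a finite problem.*

1. *If the problem is not convex along $L$, adequate learning fails for every $k$.*
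2. *If it is convex along $L$, there is adequate learning for every $k\ge d-\dim L+1$.*

In this class, therefore, some fixed number of draws yields learning in all finite problems if and only if the noise has no normal component in any direction. At the other extreme, multivariate normal information has $L=\mathbb R^d$. It yields learning in exactly the convex problems, whether agents have one draw or many.

The theorem rests on a description of which states can be distinguished.

**Proposition 1.** *Let $g$ be log-concave and subexponential, let $T\subset\mathbb R^d$ be finite, and let $\omega\notin T$.*

1. *If $\omega\in\operatorname{conv}(T\cap(\omega+L))$, then for every $k$ there is $C$ with $f(\cdot|\omega)\le C\sum_{t\in T}f(\cdot|t)$.*
2. *Otherwise, for every $k\ge d-\dim L+1$ and $\varepsilon>0$, there is a nonempty open set of signals on which $f(s|t)<\varepsilon f(s|\omega)$ for all $t\in T$.*

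In part 2, the first $d-\dim L$ draws fall where $V$ bends sharply. Together they supply curvature in every direction outside $L$. They also push the posterior to one side, and the last draw offsets that push. All of these draws can be needed.

**Proposition 2.** *For every $d$, there is a log-concave subexponential density on $\mathbb R^d$ such that $d+1$ draws yield adequate learning in every finite problem, while $d$ draws fail in a problem with two actions and $2d+1$ states.*

## 4. The Price of Nonconvexity

Even when a second draw restores learning, society must wait for an agent whose draws disagree sharply. To measure the cost, define
$$\mathcal R_n=\sup\big(u^*(\mu_0)-\mathbb E[u_n]\big),$$
where the supremum is over priors and equilibria.

**Theorem 3.** *Let $g(x)\propto\exp(-\|x\|^p)$, and fix a finite problem and $k$. Suppose that either*

- *(i) the problem is convex, $p>1$, and $k\ge1$, in which case let $\beta=1-1/p$; or*
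- *(ii) the problem is not convex, $p>2$, and $k\ge2$, in which case let $\beta=1-2/p$.*

*There are $c,C>0$ such that, for all large $n$:*

1. *In every network, $\mathcal R_n\ge\exp(-C(\log n)^\beta)$. In the complete network, the loss is this large in every equilibrium at a single prior that does not depend on $n$.*
2. *In every network in which each agent observes her immediate predecessor, $\mathcal R_n\le\exp(-c(\log n)^\beta)$.*

The largest noise realizations among $n$ agents have size about $R=(\log n)^{1/p}$. Evidence that separates a state from a half space comes from the slope of $V$, which is of order $R^{p-1}$. Evidence for a state against states that surround it must come from the curvature of $V$, which is of order $R^{p-2}$. These are the two rates. They vanish at $p=1$ and $p=2$, the two thresholds in Theorem 1.

## 5. Concluding Remarks

With many states, the preferences under which society learns can change completely when each agent gets one more observation. Three qualifications are worth recording.

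First, a failure of adequate learning means failure at some prior. As Chen (2026) shows, society may still learn at other priors.

Second, Theorem 2 is confined to finite problems and log-concave subexponential noise. It does not classify learning with $d-\dim L$ or fewer draws, and the proof of Proposition 2 indicates that the location of the density's curvature then matters.

Third, the favorable results rely on rare signals, as do all results based on unbounded beliefs. Theorem 3 quantifies that reliance for one family of distributions.

# Appendices

Appendix A proves Theorem 1, Appendix B the results of Section 3.2, and Appendix C Theorem 3. Closed balls are written $\mathbb B(x,r)$, and $e_1,\dots,e_d$ is the standard basis.

## A. Tail Bounds

In a finite problem, let $\Delta>0$ be the smallest margin by which a state's optimal action beats another action, and let $\kappa=\Delta/(2\bar u)\le1$.

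**Lemma 2.** *In a finite problem, let $\emptyset\ne T\subseteq\Omega_a$ and $\omega\notin\Omega_a$. Action $a$ is uniquely optimal at any belief $\mu$ on $T\cup\{\omega\}$ with $\mu(\omega)<\kappa\mu(T)$. If $f(\cdot|\omega)\le C\sum_{t\in T}f(\cdot|t)$ for some $C$, adequate learning fails.*

**Proof.** Action $a$ beats any other action by at least $\Delta\mu(T)-2\bar u\mu(\omega)>0$. For the second claim, put mass $\varepsilon$ on $\omega$ and spread the rest uniformly on $T$. After any signal, the odds of $\omega$ against $T$ are at most $\varepsilon C|T|/(1-\varepsilon)$. For small $\varepsilon$, this belief is stationary and lacks adequate knowledge. ∎

**Lemma 3.** *Suppose $\limsup_{r\to\infty}-r^{-2}\log\Pr(\|X\|>r)=\infty$, and let $X_1,X_2$ be independent copies of $X$. For every $\eta>0$, there are a bounded Borel function $\psi\ge0$ and a point $\bar x$ such that*
$$\mathbb E[\psi(X_1-X_2)]=1,\qquad \mathbb E\big[\psi(X_1-X_2)\,\mathbf 1\{\|X_1-\bar x\|>\eta\}\big]\le\eta .$$

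**Proof.** Given $K\ge1$, choose $R\ge1$ with $\Pr(\|X\|>R)\le e^{-3KR^2}$. Let $Y$ have the law of $X$ conditional on $\|X\|\le R$, and let $\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot Y}$. The law of $Y$ tilted by $e^{\theta\cdot y-\Lambda(\theta)}$ has mean $\nabla\Lambda(\theta)$ and covariance $\nabla^2\Lambda(\theta)$.

Since $\Lambda(\theta)\le R\|\theta\|$, the function $\Lambda(\theta)-\|\theta\|^2/(2K)$ attains a maximum. Fix a maximizer $\theta$ and set $\bar x=\nabla\Lambda(\theta)$. The first- and second-order conditions give
$$\|\theta\|=K\|\bar x\|\le KR,\qquad \nabla^2\Lambda(\theta)\preceq I/K .$$

Let $\psi_0(z)=e^{\theta\cdot z}\mathbf 1\{\|z\|\le2R\}$, so that $\psi_0\le e^{2KR^2}$. Write $\Psi=\psi_0(X_1-X_2)$ and $H=\{\|X_1\|\le R,\ \|X_2\|\le R\}$. Conditional on $H$, the difference $X_1-X_2$ has mean zero. Jensen's inequality and the choice of $R$ give
$$\mathbb E[\Psi\mathbf 1_H]\ge\Pr(H)\ge\tfrac14,\qquad \mathbb E[\Psi\mathbf 1_{H^c}]\le2e^{-KR^2}\le2e^{-K}.$$

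On $H$, $\Psi=e^{\theta\cdot X_1}e^{-\theta\cdot X_2}$. So after weighting by $\Psi\mathbf 1_H$ and normalizing, $X_1$ has the tilted law. By Chebyshev's inequality,
$$\frac{\mathbb E[\Psi\,\mathbf 1\{\|X_1-\bar x\|>\eta\}]}{\mathbb E[\Psi]}\le\frac{d}{K\eta^2}+8e^{-K}.$$
Take $K$ large and $\psi=\psi_0/\mathbb E[\Psi]$. ∎

**Proof of Theorem 1.** For the two "if" statements, let $\mu$ be stationary with action $a$. Fix any action $b$ and put $v=u(b,\cdot)-u(a,\cdot)$. Since $\mathbb E[v(\omega)|s]\le0$ almost surely,
$$\int v(t)\,\mathbb E[\xi(s)\mid t]\,d\mu(t)\le0\quad\text{for every bounded Borel }\xi\ge0. \tag{1}$$
It suffices to show that $\mu(v>0)=0$. The set $\{v>0\}$ is open in $\Omega$, so it then misses the support of $\mu$. As $b$ is arbitrary, $\mu$ has adequate knowledge, and the Fact applies.

(*Part 1, if.*) Suppose $\mu(v>0)>0$. Since $a$ is optimal, $\{v>0\}\ne\Omega$. Hence $\{v>0\}=\{t:h\cdot t>c\}$ for a unit vector $h$. Choose $\delta>0$ with
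$$\alpha:=\int_{h\cdot t\ge c+\delta}v\,d\mu>0 .$$
Let $Q(r)=\Pr(h\cdot X>r)$ and $\xi(s)=\mathbf 1\{h\cdot s^1>c+\delta+r\}$. Then $\mathbb E[\xi|t]\ge Q(r)$ if $h\cdot t\ge c+\delta$, and $\mathbb E[\xi|t]\le Q(r+\delta)$ if $h\cdot t\le c$. In the remaining states $v>0$. So (1) gives $\alpha Q(r)\le2\bar u\,Q(r+\delta)$ for every $r$. Iterating,
$$\Pr(\|X\|>r)\ge Q(r)\ge Q(0)\left(\frac{\alpha}{2\bar u}\right)^{\lceil r/\delta\rceil}\quad\text{for }r>0.$$
As $Q(0)>0$, this contradicts the tail bound.

(*Part 2, if.*) Let $\zeta\ge0$ be bounded and continuous on $\mathbb R^d$. With $\psi$ and $\bar x$ from Lemma 3, take $\xi(s)=\psi(s^1-s^2)\zeta(s^1-\bar x)$. Then
$$\mathbb E[\xi|t]=\mathbb E[\psi(X_1-X_2)\,\zeta(t+X_1-\bar x)].$$
This is at most $\sup\zeta$ and converges to $\zeta(t)$ as $\eta\to0$. By (1) and dominated convergence, $\int\zeta v\,d\mu\le0$ for all such $\zeta$. Thus $v\,d\mu$ is a nonpositive Borel measure on $\mathbb R^d$, and $\mu(v>0)=0$.

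(*Parts 1 and 2, only if.*) If the condition in part $j\in\{1,2\}$ fails, there is $K>0$ with $\tau(r)\ge e^{-Kr^j}$ for all large $r$. Then $g(x)\propto e^{-2K\|x\|^j}$ obeys $\tau$.

For $j=1$, take $\Omega=A=\{0,e_1\}$ with quadratic loss. Preferences are intermediate, and $f(s|0)\le e^{2Kk}f(s|e_1)$.

For $j=2$, take $\Omega=\{-e_1,0,e_1\}$ and two actions, one uniquely optimal at $0$ and the other at $\pm e_1$. Here
$$f(s|0)=e^{2Kk}\sqrt{f(s|e_1)f(s|{-e_1})}\le e^{2Kk}\big(f(s|e_1)+f(s|{-e_1})\big).$$
In both cases Lemma 2 shows that learning fails.

(*Part 3.*) Translating the state, assume that $v=u(b,\cdot)-u(a,\cdot)$ is positive on $\mathbb B(0,\delta)$ and at most $-\eta<0$ outside $\mathbb B(0,R)$. Define
$$P_r(s)=\int_{\mathbb B(0,r)}g(s-t)\,dt,\qquad J(s)=\int_{\|t\|>R}g(s-t)P_{2\delta}(t)\,dt .$$
Each $P_r$ is positive, integrable, and at most $1$. If $\|t-s\|\le\delta$, then $P_{2\delta}(t)\ge P_\delta(s)$. Hence
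$$J(s)\ge\Pr(\|X\|\le\delta)\,P_\delta(s)\quad\text{whenever }\|s\|>R+\delta .$$
Also, $J$ is positive and continuous, being the convolution of an integrable function with a bounded one. It therefore has a positive minimum on $\mathbb B(0,R+\delta)$. So $J\ge cP_\delta$ everywhere for some $c>0$.

Take the prior with density proportional to
$$\varepsilon\mathbf 1\{\|t\|\le\delta\}+P_{2\delta}(t)\mathbf 1\{\|t\|>R\}.$$
After signal $s$, the unnormalized expectation of $v$ is at most $2\bar u\varepsilon P_\delta(s)-\eta J(s)$. For small $\varepsilon$, this is negative for every $s$. The prior is stationary and lacks adequate knowledge. ∎

## B. Normal Components

Here $V$ is finite and convex, hence continuous. For a subgradient $q\in\partial V(x)$, let
$$D_{x,q}(w)=V(x+w)-V(x)-q\cdot w\ge0 .$$
Set $D(w)=\sup_{x,q}D_{x,q}(w)$ and $\Gamma(w)=\sup_x\delta_w^2V(x)$.

**Proof of Lemma 1.** We have $\delta_w^2V(x)=D_{x,q}(w)+D_{x,q}(-w)$, so $D\le\Gamma$. The subgradient inequality gives $\delta^2_{w/2}V(x+w/2)\le D_{x,q}(w)$, so $\Gamma(w/2)\le D(w)$. The identity
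$$\delta_{2w}^2V(x)=\delta_w^2V(x+w)+2\delta_w^2V(x)+\delta_w^2V(x-w)$$
gives $\Gamma(2w)\le4\Gamma(w)$. Thus $D\le\Gamma\le4D$, and $L=\{D<\infty\}$.

The set $L$ contains $0$, is convex because $D$ is convex, is symmetric because $\Gamma$ is even, and is closed under doubling. It is therefore a subspace. The finite convex function $D|_L$ is bounded on the unit ball of $L$. The doubling inequality then gives a constant $C_0$ with
$$D(w)\le C_0(1+\|w\|^2)\quad\text{for }w\in L. \tag{2}$$

Suppose $M\subseteq L$. Let $\mathcal N$ be the centered normal law on $M$ with covariance $\sigma^2I_M$. By (2), $C_1=\int e^{D(w)}d\mathcal N(w)$ is finite for small $\sigma$. Let $q(x)$ be the projection of $\nabla V(x)$ onto $M$, defined almost everywhere. Let $\nu$ be the image of the measure
$$\exp\big(-V(x)+\sigma^2\|q(x)\|^2/2\big)\,dx$$
under $x\mapsto x-\sigma^2q(x)$. For Borel $E$, shifting the normal variable by $\sigma^2q(x)$ yields
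$$(\nu*\mathcal N)(E)=\iint\mathbf 1_E(x+w)\,e^{-V(x)-q(x)\cdot w}\,d\mathcal N(w)\,dx .$$
For $w\in M$, the exponential lies between $g(x+w)$ and $g(x+w)e^{D(w)}$. Hence
$$\Pr(X\in E)\le(\nu*\mathcal N)(E)\le C_1\Pr(X\in E).$$
In particular, $\nu$ is finite and nonzero. Normalizing it gives the law of $Y$.

Conversely, suppose there is a normal component along $M$, and let $w\in M$. The normal density $\varphi$ on $M$ satisfies $\varphi(z)^2=e^{\|w\|^2/\sigma^2}\varphi(z+w)\varphi(z-w)$. By Cauchy–Schwarz, the law $P$ of $Y+W$ satisfies
$$P(E)^2\le e^{\|w\|^2/\sigma^2}P(E+w)P(E-w).$$
Taking $E$ to be a ball shrinking to $x$ gives $g(x)^2\le C^4e^{\|w\|^2/\sigma^2}g(x+w)g(x-w)$. So $w\in L$. ∎

From now on $g$ is also subexponential, so $V(x)/\|x\|\to\infty$. Every vector $q$ is then a subgradient of $V$ somewhere, namely at a minimizer of $V(x)-q\cdot x$.

**Lemma 4.** *If a subspace $M$ is not contained in $L$, there are a unit vector $h\in M$ and pairs $(x_n,q_n)$ with $q_n\in\partial V(x_n)$ such that*
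$$D_{x_n,q_n}(w)\to\infty\quad\text{for every }w\in M\text{ with }h\cdot w\ne0 .$$

**Proof.** Let $S(x,q)=\{w\in M:D_{x,q}(w)\le1\}$.

*Step 1: Some of these sets are arbitrarily thin.* Suppose instead that there is $c>0$ such that, for every pair $(x,q)$ and every unit $h\in M$, some $w\in S(x,q)$ has $|h\cdot w|\ge c$.

Fix $(x,q)$, let $\phi$ be the restriction of $D_{x,q}$ to $M$, and define
$$U(y)=\max_{w\in M}\,\{y\cdot w-\phi(w)\},\qquad y\in M .$$
The maximum is attained, say at $w_y$, because $\phi$ is superlinear. The function $U$ is convex and nonnegative, with $U(0)=0$.

The functional $w\mapsto(q+y)\cdot w$ on $M$ is a subgradient of $V|_{x+M}$ at $x+w_y$. It extends to some $q'\in\partial V(x+w_y)$ (Rockafellar, 1970, Theorem 23.9). Thus, for $w\in M$,
$$D_{x+w_y,q'}(w)=\phi(w_y+w)-\phi(w_y)-y\cdot w .$$

Let $h\in M$ be a unit vector and put $\alpha=2/c$. Choose $w\in S(x+w_y,q')$ with $|h\cdot w|\ge c$. If $h\cdot w\ge c$, evaluating the maximand at $w_y+w$ and at $w_y$ gives
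$$U(y+\alpha h)\ge U(y)+\alpha h\cdot w_y+\alpha c-1,\qquad U(y-\alpha h)\ge U(y)-\alpha h\cdot w_y .$$
If $h\cdot w\le-c$, exchange $h$ and $-h$. In either case,
$$U(y+\alpha h)+U(y-\alpha h)-2U(y)\ge1 .$$

By induction, $U(j\alpha h)\ge j(j-1)/2$ for all integers $j\ge0$. As $U$ is nondecreasing along rays from the origin, $U(r\alpha h)\ge(r-2)_+^2/2$ for all $r\ge0$. A finite convex function equals its biconjugate, so
$$\phi(w)=\sup_{y\in M}\{y\cdot w-U(y)\}\le2\alpha\|w\|+\alpha^2\|w\|^2/2 .$$
This bound does not depend on $(x,q)$. Hence $M\subseteq L$, a contradiction.

*Step 2: Passing to a limit.* By Step 1, there are pairs $(x_n,q_n)$ and unit vectors $h_n\in M$ with $|h_n\cdot w|<1/n$ on $S(x_n,q_n)$. Along a subsequence, $h_n\to h$. For any $w\in M$, convexity puts $w/\max\{1,D_{x_n,q_n}(w)\}$ in $S(x_n,q_n)$. Therefore
$$\max\{1,D_{x_n,q_n}(w)\}\ge n|h_n\cdot w|,$$
which diverges along the subsequence if $h\cdot w\neq0$. ∎

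**Proof of Proposition 1.** With $x^i=s^i-\omega$,
$$\log\frac{f(s|\omega)}{f(s|t)}=\sum_{i=1}^k\big[V(x^i+\omega-t)-V(x^i)\big]. \tag{3}$$

(*Part 1.*) Write $\omega=\sum_t\lambda_tt$, a convex combination of points of $T\cap(\omega+L)$. For $q^i\in\partial V(x^i)$, the $i$th summand in (3) is at most $q^i\cdot(\omega-t)+D(\omega-t)$. Averaging with weights $\lambda_t$ cancels the linear terms. With $C'=\sum_t\lambda_tD(\omega-t)<\infty$, we get
$$f(s|\omega)\le e^{kC'}\prod_tf(s|t)^{\lambda_t}\le e^{kC'}\sum_t\lambda_tf(s|t).$$

(*Part 2.*) Let $r=d-\dim L$ and $M_0=\mathbb R^d$. For $i=1,\dots,r$, apply Lemma 4 to $M_{i-1}$ to obtain $h_i$ and $(x^i_n,q^i_n)$, and put $M_i=M_{i-1}\cap h_i^\perp$. Each step lowers the dimension by one. Each $M_i$ contains $L$, because $D_{x^i_n,q^i_n}\le D<\infty$ on $L$. So the steps are well defined and $M_r=L$.

Any $w\notin L$ lies in $M_{i-1}\setminus M_i$ for some $i$. Hence
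$$\Sigma_n(w):=\sum_{i=1}^rD_{x_n^i,q_n^i}(w)\to\infty\quad\text{for every }w\notin L .$$

By strict separation, choose $y$ with $y\cdot(\omega-t)>\log(1/\varepsilon)$ for all $t\in T\cap(\omega+L)$. Choose $x_n^{r+1}$ at which $y-\sum_{i\le r}q_n^i$ is a subgradient of $V$. Let any remaining $x_n^i$ minimize $V$. At the signal with $s^i=\omega+x_n^i$, expression (3) is at least
$$y\cdot(\omega-t)+\Sigma_n(\omega-t).$$
For large $n$, this exceeds $\log(1/\varepsilon)$ for every $t\in T$. By continuity, (3) does so on a neighborhood of that signal. ∎

**Proof of Theorem 2.** If convexity along $L$ fails at $a$ and $\omega$, apply part 1 of Proposition 1 with $T=\Omega_a$, and then Lemma 2.

Now assume convexity along $L$ and $k\ge d-\dim L+1$. Let $\mu$ be stationary with action $a$ and support $S$. Suppose $\omega\in S$ is an extreme point of $\operatorname{conv}(S\cap(\omega+L))$. By part 2 of Proposition 1 with $T=S\setminus\{\omega\}$, posteriors arbitrarily close to certainty on $\omega$ have positive probability. So $\omega\in\Omega_a$.

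Every state in $S$ is a convex combination of such extreme points in its own translate of $L$. Convexity along $L$ gives $S\subseteq\Omega_a$. Thus $\mu$ has adequate knowledge, and the Fact applies. ∎

**Proof of Proposition 2.** *The density.* Choose a smooth $\chi\ge0$ supported in $\mathbb B(0,1)$, with $\chi(0)>0$. Scale it so that each $\phi_j(y)=y_j\chi(y)$ has Hessian of operator norm at most $1$. Then $\|\nabla\phi_j\|\le1$ as well. For $n\ge1$, let $c_n=10^ne_1$, and let the *label* $j(n)\in\{1,\dots,d\}$ be congruent to $n$ modulo $d$. Define
$$\Phi(x)=\sum_{n\ge1}n^2\phi_{j(n)}\!\left(\frac{x-c_n}{n}\right),\qquad g(x)\propto\exp\big(-\|x\|^2-|\Phi(x)|\big).$$
The $n$th term is supported in $\mathbb B(c_n,n)$, and the larger balls $E_n=\mathbb B(c_n,n+1)$ are disjoint. Up to a constant, $V=\max\{V_+,V_-\}$, where $V_\pm=\|x\|^2\pm\Phi$. Both functions have Hessians between $I$ and $3I$. So $g$ is log-concave, and it is plainly subexponential.

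*Why $d+1$ draws suffice.* Suppose $w_j\ne0$. Along large $n$ with label $j$,
$$\delta_w^2V(c_n)=2\|w\|^2+n|w_j|\big(\chi(w/n)+\chi(-w/n)\big)\to\infty .$$
Thus $L=\{0\}$, and Theorem 2 applies.

*Why $d$ draws fail.* Two properties of $V$ are needed.

(a) If $x\in E_n$, then $V(x-e_1)\le V(x)$. Indeed, on the segment between these points, $\partial_1V_\pm\ge2(10^n-n-2)-n>0$.

(b) If $x$ lies in no $E_n$ with label $j$, then $\delta^2_{e_j}V(x)\le3$. Indeed, the segment $[x-e_j,x+e_j]$ meets at most one ball $\mathbb B(c_n,n)$, and that ball's label differs from $j$. So $\Phi$ does not change sign on the segment, and $V$ agrees there with one of $V_\pm$, up to the constant.

Take $\Omega=\{0,\pm e_1,\dots,\pm e_d\}$ and $k=d$. If all draws lie in $\bigcup_nE_n$, then (a) gives $f(s|0)\le f(s|e_1)$. Otherwise at most $d-1$ draws do, so for some $j$ no draw lies in a ball with label $j$. Then (b) gives $f(s|0)^2\le e^{3d}f(s|e_j)f(s|{-e_j})$. In either case,
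$$f(s|0)\le e^{3d/2}\sum_{t\ne0}f(s|t).$$
Let one action be uniquely optimal at $0$ and the other in all remaining states. Lemma 2 shows that learning fails. ∎

## C. The Price of Nonconvexity

Take $V(x)=\|x\|^p$, dropping the normalizing constant. Constants below depend only on the problem, $d$, $p$, and $k$, and may change from line to line.

**Proof of Theorem 3, part 1.** Choose an action $a$, a state $\omega\notin\Omega_a$, and a distribution $\lambda$ with support $T\subseteq\Omega_a$. In case (ii), choose them so that $\lambda$ has mean $\omega$. Let
$$Z(s)=\log\frac{f(s|\omega)}{\sum_t\lambda_tf(s|t)} .$$
By the inequality of arithmetic and geometric means, $Z$ is at most the $\lambda$-average of (3). In case (i), bound that average using the gradient of $V$. In case (ii), the linear terms cancel, so bound it using the Hessian. As $p\beta$ equals $p-1$ and $p-2$ respectively, both cases give
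$$Z(s)\le C\max_i\,(1+\|s^i-\omega\|)^{p\beta}.$$

Hence $\Pr(Z>\ell\mid\omega)\le\exp(-c\ell^{1/\beta})$ for large $\ell$. For $t\in T$, the definition of $Z$ gives
$$\lambda_t\Pr(Z>\ell\mid t)\le e^{-\ell}\Pr(Z>\ell\mid\omega).$$
We can therefore choose $\ell_n=C(\log n)^\beta$ so that, for large $n$,
$$\Pr(Z>\ell_n\mid t)\le\frac1{2n}\quad\text{for all }t\in T\cup\{\omega\}. \tag{4}$$
Put $\varepsilon_n=\kappa e^{-\ell_n}/8$.

*Any network.* Use the prior that puts mass $\varepsilon_n$ on $\omega$ and distributes the rest according to $\lambda$. I claim that, for each $j\le n$, if the first $j$ agents all have $Z\le\ell_n$, then almost surely they all choose $a$.

Assume this for $j-1$. By (4) and the independence of neighborhoods, for any realized $B_j$ the probability that all its members choose $a$ is at least $1/2$ in each state. After seeing this and a signal with $Z\le\ell_n$, agent $j$ has odds of $\omega$ against $T$ of at most
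$$\frac{2\varepsilon_ne^{\ell_n}}{1-\varepsilon_n}<\kappa .$$
She chooses $a$ by Lemma 2, proving the claim. By (4), agent $n$ then chooses $a$ with probability at least $1/2$ in state $\omega$. So $\mathcal R_n\ge\Delta\varepsilon_n/2$.

*The complete network.* Use the same form of prior, with a small fixed mass $\varepsilon$ on $\omega$. Let $z_j(t)$ be the joint probability that the state is $t$ and the first $j$ agents choose $a$. An agent who departs from $a$ has odds of at least $\kappa$. Therefore
$$z_{j-1}(\omega)-z_j(\omega)\ge\kappa\sum_{t\in T}\big(z_{j-1}(t)-z_j(t)\big).$$
Summing over $j$ shows that, for small $\varepsilon$,
$$z_j(t)\ge(1-\varepsilon)\lambda_t-\varepsilon/\kappa\ge\lambda_t/2\quad\text{for all }j\text{ and }t\in T .$$

Thus, after an unbroken run of $a$, agent $j$ can depart only if $2z_{j-1}(\omega)e^{Z}\ge\kappa$. For small $\varepsilon$, this has probability at most $1/2$ in state $\omega$. So $z_j(\omega)\ge z_{j-1}(\omega)/2$ for all $j$.

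Take $n$ large enough that $\varepsilon_n<\varepsilon$. If $z_j(\omega)$ falls below $\varepsilon_n$, it is at least $\varepsilon_n/2$ when it first does so. By (4), each later period multiplies it by at least $1-1/(2n)$. Hence $z_n(\omega)\ge\varepsilon_n/4$, and agent $n$ loses at least $\Delta\varepsilon_n/4$. ∎

For the upper bound, let $I(\mu)$ be the expected gain from observing a private signal at belief $\mu$.

**Lemma 5.** *Under (i) or (ii), there are $C$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$, $a$ is optimal at $\mu$, and $\mu(\omega)>e^{-\ell}$ for some $\omega\notin\Omega_a$, then $I(\mu)\ge\exp(-C\ell^{1/\beta})$.*

**Proof.** There are finitely many pairs $(a,\omega)$, so fix one. It suffices to find a set of values of the first draw, or the first two draws, with two properties:

- Its probability in state $\omega$ is at least $\exp(-C\ell^{1/\beta})$.
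- On it, the posterior based on those draws puts mass at least $1-|\Omega|e^{-\ell}$ on a single state outside $\Omega_a$.

On such a set, switching from $a$ to that state's optimal action gains at least $\Delta/2$ when $\ell$ is large. The factors $\Delta/2$ and $\mu(\omega)>e^{-\ell}$ can be absorbed into $C$.

*Case (i).* By convexity, $\omega\notin\operatorname{conv}\Omega_a$. Choose a unit vector $h$ such that $h\cdot\omega>h\cdot t$ for all $t\in\Omega_a$, and such that the numbers $h\cdot t$, $t\in\Omega$, are distinct. Let $\gamma_{tt'}=p\,h\cdot(t-t')$ and $\gamma=\min_{t\ne t'}|\gamma_{tt'}|$. Uniformly over $s^1\in\mathbb B(Rh,1)$, the mean value theorem gives
$$\log\frac{g(s^1-t)}{g(s^1-t')}=R^{p-1}(\gamma_{tt'}+o(1))\quad\text{as }R\to\infty .$$

Define $R_j$ by $R_j^{p-1}=8^j\cdot2\ell/\gamma$ for $j=0,\dots,|\Omega|^2$. When $\ell$ is large and $\gamma_{tt'}>0$, the log-likelihood ratio on $\mathbb B(R_jh,1)$ lies in the interval $R_j^{p-1}\gamma_{tt'}\cdot[1/2,2]$. For a fixed pair of states, these intervals lie above $\ell$ and are separated by gaps of at least $4\ell$.

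So for each pair of states in the support of $\mu$, at most one of the balls contains a draw giving posterior log odds in $[-\ell,\ell]$. There are more balls than pairs. On some ball, therefore, all posterior log odds exceed $\ell$ in absolute value, and the posterior mode has mass at least $1-|\Omega|e^{-\ell}$. The mode is outside $\Omega_a$, because $\mu(\omega)>e^{-\ell}$ makes $\omega$ more likely than each state in $\Omega_a$ there. Since $R_j^p\le C\ell^{1/\beta}$, the ball has the required probability.

*Case (ii).* On $\mathbb B(\pm Re_1,R/2)$, the Hessian of $V$ lies between $c_1R^{p-2}I$ and $C_1R^{p-2}I$ for positive constants $c_1,C_1$. Consider draws $s^i=\omega+x^i$ with $x^1\in\mathbb B(Re_1,\rho)$ and $x^2\in\mathbb B(-Re_1,\rho)$. As $\nabla V$ is odd,
$$\|\nabla V(x^1)+\nabla V(x^2)\|\le2C_1\rho R^{p-2}.$$
For large $R$, the log-likelihood ratio of $\omega$ to any other state $t$ is thus at least
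$$R^{p-2}\big(c_1\|\omega-t\|^2-2C_1\rho\|\omega-t\|\big)\ge c_2R^{p-2},$$
where $\rho>0$ is fixed small enough to make $c_2>0$. Choose $R^{p-2}=2\ell/c_2$. Then the posterior odds of $\omega$ against each other state exceed $e^\ell$. In state $\omega$, these draws have probability at least $c\exp(-2(R+\rho)^p)\ge\exp(-C\ell^{1/\beta})$. ∎

**Proof of Theorem 3, part 2.** The argument quantifies the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011). Fix a prior and an equilibrium. Let $r_j$ be agent $j$'s loss, with $r_0=2\bar u$, and let $\mu_j$ be her belief before she sees her signal. Let $G(\mu)\in[0,2\bar u]$ be the loss from acting optimally at $\mu$ with no signal. Agent $j$ can copy her predecessor, so
$$r_j=\mathbb EG(\mu_j)-\mathbb EI(\mu_j)\le r_{j-1}-\mathbb EI(\mu_j). \tag{5}$$

Let $\ell\ge\ell_0$ and $\varepsilon=2\bar u|\Omega|e^{-\ell}$. If $G(\mu)>\varepsilon$ and $a$ is optimal at $\mu$, some state outside $\Omega_a$ has probability above $e^{-\ell}$. So Lemma 5 applies to $\mu$.

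Suppose $r_n\ge2\varepsilon$. By (5), $\mathbb EG(\mu_j)\ge2\varepsilon$ for every $j\le n$. Therefore
$$\Pr(G(\mu_j)>\varepsilon)\ge\frac{\varepsilon}{2\bar u}\ge e^{-\ell}.$$
Summing (5) over $j$ yields
$$2\bar u\ge n\exp(-\ell-C\ell^{1/\beta}).$$
With $\ell=c(\log n)^\beta$ and $c$ small, this is false for all large $n$, regardless of the prior and equilibrium. Hence
$$\mathcal R_n\le4\bar u|\Omega|\exp(-c(\log n)^\beta).$$
Reducing $c$ absorbs the leading factor. ∎
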